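# Learning to Execute Trades at a Rate Independent of the Number of Price Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a trader who repeatedly sells $W$ shares in $L$ time slots against a limit order book driven by an unknown Markov chain. The known regret bounds for this problem grow polynomially with the number of market states. We show that this dependence disappears when the price moves by at most one tick per slot. For every such chain, and for arbitrary trading limits and book depth, a polynomial-time algorithm that never explores has regret $\mathcal O(BW\sqrt R\log^{3/2}(LW))$ after $R$ rounds, where $B$ bounds the range of the net proceeds from one share. No smoothness, mixing or gap condition is needed, and the bound is optimal up to the logarithmic factor. The same algorithm has bounded regret in every fixed market. The result follows from a bound for general chains, in which hitting probabilities replace the number of states. Lower bounds show that a polynomial dependence returns for jumps of four ticks, and for nearest-neighbor moves in three dimensions.**

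***Index Terms*—Trade execution, online learning, exogenous Markov decision process, birth and death chain, minimax regret.**

## I. Introduction

A trader who must sell a block of shares by a deadline compares each available bid with what the same share could earn later. This comparison depends on the price dynamics, which have to be learned from past trading rounds. The basic statistical question is how many rounds that takes.

Akbarzadeh, Tekin and van der Schaar [1] posed this question in terms of regret. Their market state is the displacement of the bid price from its value at the start of the round, and it follows a Markov chain that the trader does not affect. They proved that a greedy algorithm, GLOBE, has bounded regret.

Their bound is informative only for coarse models. It is polynomial in the number of states, in the inverse suboptimality gap, and in the inverse probability of visiting the rarest state. For a simple random walk, the last quantity is exponential in the number of slots. The experiments in [1] use four slots and a coarsened price grid. Moreover, the best method in those experiments, GLOBE+, uses wider trading limits that the analysis does not cover. Later results remove the gap and the visiting probability, but remain polynomial in the number of states [5], [6]. They suggest that a finer model of the price must be paid for with more data.

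We prove that it need not be. Suppose that the slots are short enough for the price to move by at most one tick in each. The transition probabilities and the law of the book may change arbitrarily from one price level to the next. Nevertheless, $\varepsilon^{-2}\operatorname{polylog}(LW)$ rounds suffice to bring the average loss per share down to a fraction $\varepsilon$ of the price range, however many levels there are.

The reason is that a path which goes beyond a level has visited it. The part of the path after its first visit is an exact sample of the future from that level, so one round supplies samples for many states at once. The difficulty is to keep the errors at all these states, slots and inventory levels from adding up. We do so with a representation of policies in which a statistical error is charged only when the optimal trader sells a share.

Our results are the following.

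- For arbitrary trading limits, random book depth and convex inventory penalties, we show that a *ladder policy* is optimal. We give an exact formula for the loss of any such policy.
- We propose an algorithm, SLATE, with regret at most $5BW\Gamma\sqrt{R\log(5LW)}$ in every market, where $\Gamma$ is determined by hitting probabilities. Its regret is also bounded in every fixed market.
- We prove that $\Gamma=\mathcal O(\log L)$ for every one-tick chain. Under the trading limits of GLOBE or GLOBE+, the regret is at most $20BW\sqrt{R\log(15W)}$, which involves neither the number of states nor $L$.
- We prove that the rate $BW\sqrt R$ and the factor $\Gamma$ are necessary.

Section II reviews earlier work, and Section III states the model. Sections IV and V introduce ladder policies and SLATE. The upper bounds are in Section VI and the lower bounds in Section VII. Section VIII concludes, and the longer proofs are in the appendices.

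## II. Related Work

### A. Trade Execution and Exogenous Dynamics

Liquidation with known dynamics is treated in [2], and reinforcement learning is applied to order book data in [3]. The model of [1] is a Markov decision process (MDP) with exogenous inputs [4].

For such MDPs with $S$ exogenous states and rewards in $[0,1]$, Liang et al. [5] obtain regret $\tilde{\mathcal O}(L^2S\sqrt R)$. Maran et al. [6] obtain $\tilde{\mathcal O}(L^2\sqrt{SR}+L^3S^2)$ and a lower bound of order $\sqrt{SR}$. These works cover general controlled dynamics and time-varying transitions, which we do not. For time-homogeneous tabular MDPs with bounded total reward, the dependence on $L$ can be made logarithmic, but the dependence on $S$ remains polynomial [7].

One-tick price changes are a standard feature of order book models in event time, such as [8]. The state in that model also includes the queue sizes.

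### B. Learning to Stop

The closest result on one-dimensional dynamics is due to Christensen et al. [9]. They obtain minimax rates, including the parametric rate, for stopping an ergodic scalar diffusion with unknown drift. Their long-run average criterion reduces the policy to one threshold. With a deadline and an inventory, there is a separate decision for each slot, price level, book and inventory level.

Goel et al. [10] learn the best stopping rule in a given class. For one item and independent values, Jin et al. [11] show that the sample complexity of maximizing the accepted value does not grow with the number of offers. Table I compares the results for Markov dynamics.

**TABLE I. Comparison With Earlier Results**

| Work | Setting | Guarantee | Dependence on the number of states |
|---|---|---|---|
| [1] | Liquidation, limits summing to $W$ | Bounded regret | Polynomial |
| [5] | Exogenous MDP | $\sqrt R$ regret | $S$ |
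| [6] | Exogenous MDP | $\sqrt R$ regret | $\sqrt S$, and an additive $S^2$ |
| [9] | Ergodic diffusion, one threshold | Minimax simple regret | Continuous state, regularity assumed |
| This paper | Liquidation, any limits, any one-tick chain | Both $\sqrt R$ and bounded regret | None in the $\sqrt R$ bound |

### C. Sources of the Techniques

The description of an optimal policy by ranked future opportunities comes from sequential assignment [12]. Reusing a path from its first visit to a state is the first-visit Monte Carlo method [13]. Running one online learner per state is due to [14], and gradient methods on a scenario tree with sampled continuations are analyzed in [15]. Learners that lose almost nothing to a fixed baseline appear in [16], [17], and Lemma 2 is an anytime variant of them. The spectral form of birth and death passage times is classical [18]. The lower bounds use Assouad's method [19].

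To our knowledge, the randomized ladder, the maximal inequality for hitting probabilities, and the resulting regret bounds are new.

## III. Problem Formulation

### A. States

Rounds are indexed by $\rho\ge1$ and slots by $l\in\{1,\dots,L\}$, where $L\ge2$. In slot $l$ the trader observes $Z_l=(M_l,Y_l)$.

The *market state* $M_l$ lies in a finite set $\mathcal M$, and $M_1=0$. The *book* $Y_l=(Y_l(1),\dots,Y_l(W))$ lists the bids for the first $W$ shares in nonincreasing order. It takes values in a finite set of arbitrary size.

*Assumption 1:* The market paths $(Z_1,\dots,Z_L)$ of different rounds are independent and identically distributed, and the trader does not affect them. Given $Z_1,\dots,Z_l$, the pair $Z_{l+1}$ has law $K(M_l,\cdot)$, where $K$ is an unknown kernel that does not depend on $l$.

Thus an order may walk down the current book, but the book recovers by the next slot. The trader observes the whole path, even after selling all its shares. We call the market *one-tick* if $\mathcal M\subset\mathbb Z$ and $K$ changes the state by at most one.

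### B. Actions and Revenue

The inventory starts at $I_1=W$. In slot $l<L$ the trader sells an integer number $a_l\le\min\{A_l,I_l\}$ of shares, where the limits $A_l\in\{0,\dots,W\}$ are given. Then $I_{l+1}=I_l-a_l$. In the last slot it sells $a_L=I_L$. The revenue is

$$\mathrm{Rev}=\sum_{l=1}^{L}\sum_{k=1}^{a_l}Y_l(k)-\sum_{l=1}^{L-1}\sum_{i=1}^{I_{l+1}}f_l(i).$$

The known numbers $0\le f_l(1)\le\dots\le f_l(W)$ describe a convex inventory penalty, such as the quadratic risk term of [2]. The trader knows a number $B>0$ such that

$$(\text{largest bid})-(\text{smallest bid})+\sum_{l<L}f_l(W)\le B.$$

We write

$$\kappa=\frac1W\sum_{l<L}A_l,\qquad N=W+\sum_{l<L}A_l\le LW.$$

The model of [1] with a fixed trade vector is the case in which $f=0$ and all bids equal one affine function of $M_l$. The limits of GLOBE have $\kappa\le1$, and those of GLOBE+ have $\kappa\le2$. Optimal stopping is the case $W=A_l=1$.

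### C. Regret and Hitting Probabilities

Let $V^*$ be the largest expected revenue of a nonanticipating policy that knows $K$. The regret is

$$\mathrm{Reg}(R)=RV^*-\mathbb E\sum_{\rho=1}^R\mathrm{Rev}_\rho .$$

Let $H_x$ be the first slot in which the state is $x$, and let $h(l,x)=\mathbb P(H_x\le l)$. The *hitting coefficient* is

$$\Gamma=\frac1W\,\mathbb E\left[\max_{a}\sum_{l<L}\frac{a_l}{\sqrt{h(l,M_l)}}\right],\tag{1}$$

where the maximum is over real vectors with $0\le a_l\le A_l$ and $\sum_{l<L}a_l\le W$. It is small if the states where a trade could occur are likely to have been visited by an independent path. The algorithm does not need to know $\Gamma$.

## IV. Form of the Optimal Policy

Place the $W$ shares on $W$ numbered rungs, one on each. In slot $l<L$, treat the bids $Y_l(1),\dots,Y_l(A_l)$ as successive *offers* for one share each.

A *gate* is a tuple $\gamma=(l,x,y,k,i)$ consisting of a slot, a state, a book, an offer and a rung. A *ladder policy* $p$ assigns a probability $p(\gamma)$ to each gate. When $Z_l=(x,y)$, it handles offer $k$ as follows.

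1. Each rung $i$ is marked independently with probability $p_i=p(l,x,y,k,i)$.
2. The share on the lowest marked rung, if there is one, is sold.
3. Every share on another marked rung moves to the nearest marked rung below it.

No rung ever holds two shares. After the last offer of the slot, the trader sends one market order for all the shares sold.

For accounting, credit a share with the price of the offer at which it is sold, or with $Y_L(i)$ if it ends on rung $i$. Charge it $f_l(i)$ if it is on rung $i$ at the end of slot $l<L$. Bids are nonincreasing and marginal penalties are nondecreasing, so the true revenue is at least the total net credit.

Fix a market path. The expected future net credit of a share on each rung, averaged over the marks, obeys a backward recursion. Start from $c_i=Y_L(i)$. For $l=L-1,\dots,1$, subtract $f_l(i)$ from $c_i$, and then process the offers $k=A_l,\dots,1$. For each offer, set $z_0=Y_l(k)$ and compute, for $i=1,\dots,W$,

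$$d_i=z_{i-1}-c_i,\qquad v_i=c_i+p_id_i,\qquad z_i=z_{i-1}-p_id_i.\tag{2}$$

Then replace $c$ by $v$.

Here $c$ and $v$ are the rung values just after and just before the offer. The number $z_i$ is the expectation of $c_j$ at the highest marked rung $j\le i$, with the bid used if there is no such rung. Both $v_i$ and $z_i$ are convex combinations of $c_i$ and $z_{i-1}$. Hence all these values lie in one interval of length $B$, and

$$|d_i|\le B.\tag{3}$$

Let $U(p)$ be the sum of the rung values at the start of the round. Given the path, the expected revenue of $p$ is at least $U(p)$.

We regard any other trader as accepting the first $a_l$ offers of slot $l$ and declining the rest.

*Lemma 1:* For every market path, every feasible action sequence and every ladder policy $p$,

$$\mathrm{Rev}-U(p)=\sum_{\text{accepted offers}}(1-p_i)d_i-\sum_{\text{declined offers}}\ \sum_{j\le i}p_jd_j.\tag{4}$$

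Here $\mathrm{Rev}$ is the revenue of the action sequence, and $i$ is its inventory just before the offer.

*Proof:* Follow the sum of the net cash collected so far and the current values of the first $i$ rungs, where $i$ is the current inventory. This sum starts at $U(p)$ and ends at $\mathrm{Rev}$. Paying a penalty does not change it. A declined offer changes it by $\sum_{j\le i}(c_j-v_j)=-\sum_{j\le i}p_jd_j$. An accepted offer changes it by

$$z_0-c_i-\sum_{j\le i}p_jd_j=z_i-c_i=(1-p_i)d_i.\qquad\blacksquare$$

Let $\bar d(\gamma)$ be the expectation of $d_i$ at gate $\gamma$ when $Z_l=(x,y)$ and the rest of the path is generated by $K$. The decisions of a nonanticipating policy in slot $l$ do not depend on later observations. For such a policy, (4) therefore holds in expectation with $\bar d$ in place of $d$.

The number $\bar d(\gamma)$ depends only on the gates of later offers, and on the gates of lower rungs at the same offer. Hence the following definition is not circular.

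*Theorem 1:* The ladder policy $p^*(\gamma)=\mathbb I(\bar d(\gamma)>0)$ is optimal, and $\mathbb E\,U(p^*)=V^*$.

*Proof:* Under $p^*$, every term $(1-p^*)\bar d$ and every term $-p^*\bar d$ is nonpositive. By (4), no policy has expected revenue above $\mathbb E\,U(p^*)$. The policy $p^*$ earns at least this amount. ∎

Two features of (4) make it useful for learning. By (3), each term is on the scale of one share, however poor the policy is. Also, at most $W$ offers are accepted. It therefore suffices for each gate to have ordinary regret against always marking, and very small regret against never marking.

## V. The Learning Algorithm

We call the algorithm *Spliced Ladders for Trade Execution* (SLATE). Set

$$\delta=\frac1{5N},\qquad\Lambda=\log(5N),\qquad\eta_t=\sqrt{\frac{\Lambda}{t+4\Lambda}}.$$

A gate that has received samples $e_1,\dots,e_n\in[-1,1]$ marks with probability

$$q_{n+1}=\frac{\delta\exp(\eta_{n+1}S_n)}{1-\delta+\delta\exp(\eta_{n+1}S_n)},\qquad S_n=\sum_{t\le n}(e_t-\eta_t).\tag{5}$$

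The gates are not stored. Instead, SLATE keeps a list $\mathcal D(l,x)$ of vectors in $\mathbb R^W$ for each slot and state. When it needs the gates of $(l,x,y)$, it starts them with no samples and reads $\mathcal D(l,x)$ in order. It passes each vector through the offers $k=A_l,\dots,1$ by (2), using the bids $y(k)$ and the current probabilities (5). After each vector, every gate receives its value of $d_i/B$ as a sample.

The probabilities obtained from the lists at the start of round $\rho$ define the ladder policy $p_\rho$.

**Algorithm 1: SLATE**

```
Input: L, W, B, the limits A_l, the penalties f_l
Initialize: all lists D(l,x) are empty
for rho = 1, 2, ... do
    Trade with the ladder policy p_rho and record Z_1, ..., Z_L
    for each l < L and each state x with H_x <= l do
        Set Z'_{l+s} = Z_{H_x+s} for s = 1, ..., L-l
        Run the backward recursion with p_rho on Z'_L, ..., Z'_{l+1}
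        Subtract f_l and call the resulting vector c(l,x)
    end for
    Append each c(l,x) to D(l,x)
end for
```

The samples do not depend on the trades, so no order is placed to gain information.

*Remark 1:* A round produces at most $L^2$ spliced paths. Reconstructing the gates of one triple $(l,x,y)$ takes $\mathcal O(\rho W^2)$ operations. Round $\rho$ therefore takes $\mathcal O(\rho L^3W^2)$ arithmetic operations, regardless of the number of possible states and books.

## VI. Regret Analysis

### A. A Bound for Every Market

We begin with the guarantee of a single gate. It holds for every sequence of samples, which matters because the samples depend on other gates that are still learning.

*Lemma 2:* For all $e_1,\dots,e_n\in[-1,1]$, rule (5) satisfies

$$\sum_{t\le n}(1-q_t)e_t\le4\sqrt{\Lambda n},\qquad-\sum_{t\le n}q_te_t\le\frac{\sqrt n}{N}.$$

*Proof:* See Appendix A. ∎

Write $\bar d_\rho$ for $\bar d$ under the policy $p_\rho$.

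*Lemma 3:* At every gate $(l,x,y,k,i)$ with $h=h(l,x)>0$,

$$\sum_{\rho\le R}\mathbb E[(1-p_\rho)\bar d_\rho]\le4B\sqrt{\frac{\Lambda R}{h}},\qquad-\sum_{\rho\le R}\mathbb E[p_\rho\bar d_\rho]\le\frac BN\sqrt{\frac Rh}.$$

*Proof:* Let $\chi_\rho$ indicate that $H_x\le l$ in round $\rho$. On this event, the gate receives a sample $\tilde d_\rho/B$, where $\tilde d_\rho$ is computed with $p_\rho$ on the path $(x,y),Z'_{l+1},\dots,Z'_L$.

By the strong Markov property at $H_x$, the spliced path has the law of a continuation from $x$, given $\chi_\rho=1$ and the earlier rounds. Hence

$$\mathbb E[\chi_\rho\tilde d_\rho\mid\text{rounds before }\rho]=h\,\bar d_\rho.\tag{6}$$

The policy $p_\rho$ is determined by the earlier rounds. The number of samples $n=\sum_{\rho\le R}\chi_\rho$ satisfies $\mathbb E\sqrt n\le\sqrt{Rh}$. Take expectations in Lemma 2, apply (6), and multiply by $B/h$. ∎

*Theorem 2:* In every market and for every $R$, SLATE satisfies

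$$\mathrm{Reg}(R)\le5BW\,\Gamma\sqrt{R\log(5N)}.$$

*Proof:* Run an optimal policy on a market path that is independent of all rounds, and let $a_l^*$ be its actions. Evaluating $U$ on this path gives

$$\mathrm{Reg}(R)\le\sum_{\rho\le R}\big(V^*-\mathbb E\,U(p_\rho)\big).$$

Apply (4), with $\bar d_\rho$, to each summand. The gates that appear depend only on the independent path and the optimal policy, so they are the same for all $\rho$. We can thus sum over $\rho$ at each gate and use Lemma 3.

Slot $l$ has $a_l^*$ accepted offers. It has at most $A_l$ declined offers, each involving at most $W$ gates. Therefore

$$\mathrm{Reg}(R)\le B\sqrt R\ \mathbb E\sum_{l<L}\frac{4\sqrt\Lambda\,a_l^*+A_lW/N}{\sqrt{h(l,M_l)}}.$$

Both $(a_l^*)$ and $(A_lW/N)$ are feasible in (1). The right side is at most $BW\Gamma\sqrt R\,(4\sqrt\Lambda+1)$, and $\Lambda\ge1$. ∎

### B. Removing the Number of States

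*Theorem 3:* There is an absolute constant $C$ for which the following hold.

(a) In every market, $\Gamma\le2\sqrt{|\mathcal M|}$.

(b) In every one-tick market, $\Gamma\le\min\{\sqrt{8\kappa},\,C\log L\}$.

(c) Suppose that $\mathcal M$ is an interval of integers and that jumps have size at most $J$. Suppose also that from each nonzero state the chain moves one tick toward $0$ with probability at least $\nu>0$. Then $\Gamma\le\sqrt{8\kappa(J^2+\nu^{-J})}$.

*Proof:* See Appendix B. The bound $C\log L$ is proved in Appendix C. ∎

The logarithmic bound is the delicate one. With wide limits, the optimal trader may sell everything at the most unusual moment of the round, so we must control $\mathbb E\max_l h(l,M_l)^{-1/2}$. Theorems 2 and 3 together give our main result.

*Corollary 1:* There is an absolute constant $C'$ such that, in every one-tick market and for every $R$,

$$\mathrm{Reg}(R)\le C'\,BW\sqrt R\,\log^{3/2}(LW).$$

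If $\kappa\le2$, then

$$\mathrm{Reg}(R)\le20\,BW\sqrt{R\log(15W)}.$$

Neither bound has an additive term that depends on $|\mathcal M|$. Both remain informative when there are far more unknown transition probabilities than rounds.

### C. Bounded Regret

SLATE also keeps the qualitative guarantee of [1], now for arbitrary limits, depth and penalties.

*Theorem 4:* In every fixed market, SLATE satisfies $\sup_R\mathrm{Reg}(R)<\infty$.

*Proof:* See Appendix D. ∎

Unlike the constants in Corollary 1, this supremum depends on the market.

### D. General Concave Objectives

The independence from $|\mathcal M|$ extends beyond the revenue of Section III. Let shares be divisible, and let the revenue be a known function $\Psi(a,Z_1,\dots,Z_L)$ of $a=(a_1,\dots,a_{L-1})$. Assume that it is concave and differentiable in $a$ on $\prod_l[0,A_l]$, with $|\partial_l\Psi|\le B$. The constraint $\sum_la_l\le W$ remains in force. This covers, for example, a known convex cost of transient price impact.

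*Theorem 5:* For this objective, there is an algorithm with $\mathrm{Reg}(R)\le9\kappa BW\sqrt R$ in every one-tick market.

*Proof:* See Appendix E. ∎

That algorithm has one learner for each history and does not run in polynomial time. For the revenue of Section III, the ladder removes both this cost and the factor $\kappa$, which can be as large as $L-1$.

## VII. Lower Bounds

In the next theorem, $f=0$ and all $W$ bids in a book are equal. One slot $l_0<L$ has limit $W$, and the other limits are zero. In particular, $\kappa=1$ and $N=2W$.

*Theorem 6:* For every learning algorithm, the following hold.

(a) For $l_0=1$ and every $L\ge2$ and $R\ge1$, some one-tick market has $\mathrm{Reg}(R)\ge BW\sqrt R/32$.

(b) Let $R\ge m\ge1$, $L=2m+1$ and $l_0=m+1$. There is a market with $16m+9$ states, jumps of at most four ticks, and a bid that is affine in the state, such that

$$\mathrm{Reg}(R)\ge BW\sqrt{mR}/3200.$$

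(c) Fix any transition matrix for the market state, and let $l_0=L-1$. Let $G$ be the largest expected number of visits to a state in $L$ slots, starting from that state. For all sufficiently large $R$, there is a law of the book for which

$$\mathrm{Reg}(R)\ge\frac{BW\,\Gamma}{100}\sqrt{\frac RG}.$$

This holds even if the algorithm knows the transition matrix.

*Proof:* See Appendix F. ∎

Part (a) shows that Corollary 1 is optimal up to logarithmic factors. Part (b) shows that bounded jumps alone do not suffice, so the condition on $\nu$ in Theorem 3(c) cannot be dropped. Part (c) shows that, for these limits, Theorem 2 is sharp up to a factor of order $\sqrt{G\log(10W)}$ for each individual chain.

As an example, take the simple random walk on $\mathbb Z^3$, restricted to the states it can reach in a round. Then $G=\mathcal O(1)$ and $\max_x\mathbb P(M_{L-1}=x)=\mathcal O(L^{-3/2})$. Since $\sum_xh(L-1,x)\le L$, Jensen's inequality gives

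$$\Gamma\ge\big(\mathbb E\,h(L-1,M_{L-1})\big)^{-1/2}=\Omega(L^{1/4}).$$

Corollary 1 therefore has no analogue for three market variables.

## VIII. Conclusion

We bounded the cost of learning to liquidate by the probabilities of hitting the states where trades occur. For a price that moves one tick at a time, this gives a nearly optimal regret bound that is independent of the number of price levels. A polynomial-time algorithm attains it without exploration and has bounded regret in each market.

The results require time-homogeneous dynamics that the trader does not affect. We do not know whether the logarithmic factors are necessary, or whether GLOBE itself satisfies a bound like Corollary 1.

## Appendix A: Proof of Lemma 2

Let $\Phi(\eta,S)=\eta^{-1}\log(1-\delta+\delta e^{\eta S})$. By Jensen's inequality, $\Phi$ is nondecreasing in $\eta$. We have $\eta_t\le1/2$, and $\exp(s-s^2)\le1+s$ for $|s|\le1/2$. Hence

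$$\Phi(\eta_t,S_t)-\Phi(\eta_t,S_{t-1})=\frac1{\eta_t}\log\big(1-q_t+q_t\exp(\eta_te_t-\eta_t^2)\big)\le q_te_t.$$

Since $\eta_t$ decreases and $\Phi(\eta_1,0)=0$, summing gives

$$\sum_{t\le n}q_te_t\ge\Phi(\eta_n,S_n)\ge\max\left\{\frac{\log(1-\delta)}{\eta_n},\ S_n-\frac\Lambda{\eta_n}\right\}.$$

For $n\ge1$ we have $1/\eta_n\le\sqrt{5n}$, and $\log(1-\delta)\ge-2\delta$. The first entry of the maximum thus gives $-\sum_tq_te_t\le5\delta\sqrt n=\sqrt n/N$. The second entry gives

$$\sum_{t\le n}(1-q_t)e_t\le\sum_{t\le n}\eta_t+\frac\Lambda{\eta_n}\le3\sqrt{\Lambda n}+2\Lambda.$$

If $n\ge4\Lambda$, this is at most $4\sqrt{\Lambda n}$. Otherwise the left side is at most $n\le2\sqrt{\Lambda n}$. ∎

## Appendix B: Proof of Theorem 3

Write $h_l=h(l,M_l)$. By (1), $\Gamma\le\mathbb E\max_lh_l^{-1/2}$.

*Part (a).* The function $h(\cdot,x)$ is the distribution function of $H_x$. Hence $\mathbb P(H_x\le L,\ h(H_x,x)\le u)\le u$. If $M_l=x$, then $h_l\ge h(H_x,x)$. A union bound gives $\mathbb P(\min_lh_l\le u)\le|\mathcal M|u$, and so

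$$\Gamma\le\int_0^\infty\min\{1,|\mathcal M|s^{-2}\}\,ds=2\sqrt{|\mathcal M|}.$$

*A reduction for (b) and (c).* Suppose that

$$\mathbb P(h_l\le u)\le\beta u\quad\text{for all }l\text{ and }u>0.\tag{7}$$

Every vector $a$ that is feasible in (1) satisfies

$$\sum_la_lh_l^{-1/2}\le\int_0^\infty\min\Big\{W,\ \sum_lA_l\,\mathbb I(h_l\le s^{-2})\Big\}\,ds.$$

Taking expectations gives $\Gamma\le\int_0^\infty\min\{1,\beta\kappa s^{-2}\}\,ds=2\sqrt{\beta\kappa}$.

To verify (7), fix $l$ and $u<1$, and note that $h(l,0)=1$. Let $x_0$ be the smallest positive state with $h(l,x_0)\le u$. If there is none, positive states contribute nothing to (7). Negative states are treated in the same way.

*Part (b).* A one-tick path with $M_l\ge x_0$ has visited $x_0$. Thus $\mathbb P(M_l\ge x_0)\le u$, and (7) holds with $\beta=2$.

*Part (c).* If $M_l\ge x_0+J^2$, then $l>J$ and $M_{l-J}\ge x_0$. At its first entrance to $[x_0,\infty)$, the chain is below $x_0+J$. From there it visits $x_0$ within $J$ steps with probability at least $\nu^J$. Therefore

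$$\nu^J\,\mathbb P(M_l\ge x_0+J^2)\le h(l,x_0)\le u.$$

Each state $x\in[x_0,x_0+J^2)$ with $h(l,x)\le u$ has $\mathbb P(M_l=x)\le u$. So (7) holds with $\beta=2(J^2+\nu^{-J})$. ∎

## Appendix C: A Maximal Inequality for Hitting Probabilities

We prove that every one-tick chain satisfies

$$\mathbb E\max_{l\le L}h(l,M_l)^{-1/2}\le C\log L.$$

By symmetry, it suffices to treat the slots with $M_l>0$. Below, $C_1,C_2,C_3$ are absolute constants.

Extend the chain beyond slot $L$, and consider the reachable states $1\le x<L$. By the strong Markov property, we may write

$$H_x=1+x+T_x,\qquad T_x=\xi_0+\dots+\xi_{x-1}.$$

The variables $\xi_j\in\{0,1,\dots,\infty\}$ are independent, and $1+\xi_j$ is distributed as the passage time from $j$ to $j+1$. Let $F_x(t)=\mathbb P(T_x\le t)$. If $M_l=x$, then $T_x\le L$ and

$$h(l,x)\ge F_x(T_x).\tag{8}$$

We will show that the Chernoff bound for $F_x$ is nearly sharp, and then use $\mathcal O(\log L)$ exponential martingales.

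*Step 1: One passage time.* Let $P$ be the transition matrix of the state, and let $Q$ be its restriction to the states at most $j$. Then

$$g(t):=\mathbb P(\xi_j=t)=P(j,j+1)\,Q^t(j,j),\qquad g(0)>0.$$

A closed walk on the line crosses each edge equally often in both directions. So $Q^t(j,j)$ is unchanged if we replace both $Q(r,r+1)$ and $Q(r+1,r)$ by their geometric mean, for every $r$. The new matrix is symmetric. The spectral theorem gives $g(t)=\sum_rw_r\lambda_r^t$ with $w_r>0$ and real $\lambda_r$. Since $g$ is bounded, $|\lambda_r|\le1$. Consequently,

$$g(t)\le g(s)\quad\text{whenever }s\le t\text{ and }s\text{ is even}.\tag{9}$$

For $\theta>0$, let $\varphi_j(\theta)=\sum_{t<\infty}g(t)e^{-\theta t}$. The map $t\mapsto2\lfloor t/4\rfloor$ is four-to-one, and its value is even and at most $t/2$. By (9),

$$\varphi_j(\theta/2)\le4\varphi_j(\theta).\tag{10}$$

*Step 2: The tilted variance.* Let $\psi_x(\theta)=-\sum_{j<x}\log\varphi_j(\theta)$. This function is nonnegative and concave. Under the tilted law $\mathbb P_\theta$, the $\xi_j$ are independent with probabilities $g(t)e^{-\theta t}/\varphi_j(\theta)$. The sum $T_x$ then has mean $m(\theta)=\psi_x'(\theta)$ and variance $\sigma^2(\theta)=-\psi_x''(\theta)$.

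For $s\in[\theta/2,\theta]$, (10) shows that the law of each $\xi_j$ under $\mathbb P_s$ is pointwise at least one quarter of its law under $\mathbb P_\theta$. A variance is the minimum over $b$ of $\mathbb E(\xi_j-b)^2$. Summing over $j$ therefore gives $\sigma^2(s)\ge\sigma^2(\theta)/4$.

Put $D(\theta)=\psi_x(\theta)-\theta m(\theta)$. Concavity and nonnegativity of $\psi_x$ give $D\ge0$, and $D'(\theta)=\theta\sigma^2(\theta)$. Integrating from $\theta/2$ to $\theta$ gives $D(\theta)\ge3\theta^2\sigma^2(\theta)/32$. Hence

$$2\theta\sigma(\theta)\le7\sqrt{D(\theta)}.\tag{11}$$

*Step 3: Sharpness of the Chernoff bound.* Fix an integer $0\le t\le L$, and let $\ell=\log(1/F_x(t))$. We claim that some $\theta\ge1/L$ satisfies

$$\psi_x(\theta)-\theta t\ge0.9\,\ell-C_1.\tag{12}$$

By Chebyshev's inequality, $\mathbb P_\theta(|T_x-m|\le2\sigma)\ge3/4$.

Suppose first that $m+2\sigma\le t+1/2$ at $\theta=1/L$. Then

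$$F_x(t)\ge e^{-\psi_x(\theta)}\,\mathbb P_\theta(T_x\le t)\ge\tfrac34e^{-\psi_x(\theta)}.$$

Since $\theta t\le1$, (12) follows.

Otherwise, note that $m+2\sigma$ is continuous and tends to $0$ as $\theta\to\infty$, because each $g(0)$ is positive. Choose $\theta>1/L$ with $m+2\sigma=t+1/2$. A change of measure and (11) give

$$F_x(t)\ge\tfrac34\,e^{-\psi_x(\theta)+\theta(m-2\sigma)}\ge\tfrac34\,e^{-D-7\sqrt D}.$$

Thus $\ell\le D+7\sqrt D+1$. Also $\psi_x(\theta)-\theta t\ge D-2\theta\sigma\ge D-7\sqrt D$. These two inequalities imply (12), because $0.1D-13.3\sqrt D$ is bounded below.

*Step 4: A short grid.* Let $\theta_{\max}=\log(2L)$. For $\theta\ge\theta_{\max}$, (9) gives

$$g(0)\le\varphi_j(\theta)\le\varphi_j(\theta_{\max})\le\frac{g(0)}{1-1/(2L)}.$$

As $x<L$, it follows that $\psi_x(\theta)-\psi_x(\theta_{\max})\le1$. We may therefore take $\theta\le\theta_{\max}$ in (12), at the cost of increasing $C_1$ by one.

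Let $\Theta$ consist of the numbers $L^{-1}(6/5)^r$, $r=0,1,\dots$, that are at most $\theta_{\max}$. Then $|\Theta|=\mathcal O(\log L)$. Choose $\theta'\in\Theta$ with $\theta'/\theta\in[5/6,1]$. Concavity and nonnegativity of $\psi_x$ give

$$\psi_x(\theta')-\theta't\ge\frac{\theta'}\theta\big(\psi_x(\theta)-\theta t\big)\ge\tfrac34\,\ell-C_2.\tag{13}$$

*Step 5: Martingales.* For fixed $\theta$, let $X_x^\theta=\exp(\psi_x(\theta)-\theta T_x)$, with value $0$ if $T_x=\infty$. This is a nonnegative martingale in $x$ with mean one. Doob's inequality gives $\mathbb P(\max_xX_x^\theta\ge s)\le1/s$, and hence $\mathbb E\max_x(X_x^\theta)^{2/3}\le3$.

By (13), on the event $T_x\le L$,

$$F_x(T_x)^{-1/2}\le C_3\max_{\theta\in\Theta}(X_x^\theta)^{2/3}.$$

Together with (8), this bounds the contribution of the positive states by $3C_3|\Theta|$. ∎

## Appendix D: Proof of Theorem 4

Rescale so that $B=1$. Call a random sequence *summable* if the sum of its expected absolute values is finite. Only gates with $\mathbb P(M_l=x)>0$ matter, and there are finitely many of them.

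The conditional means $\bar c,\bar z,\bar v$ given $Z_l=(x,y)$ obey (2). The means at the end of slot $l$ are $K(x,\cdot)$-averages of those at the start of slot $l+1$, minus $f_l$. We show that each of these means under $p_\rho$ differs from its value under $p^*$ by a summable sequence. We argue by induction over the gates, in the order of the backward recursion. In slot $L$ the difference is zero.

Consider a gate whose two inputs have this property. Let $d^*$ be its value of $\bar d$ under $p^*$. Then $\epsilon_\rho=\bar d_\rho-d^*$ is summable, and

$$p_\rho\bar d_\rho-p^*d^*=p_\rho\epsilon_\rho+(p_\rho-p^*)d^*.$$

By (2), it suffices to show that the last term is summable. This is immediate if $d^*=0$.

Otherwise, let $\mu=h(l,x)d^*\ne0$. By (6), the statistic of the gate after $\rho$ rounds, when it has $n\le\rho$ samples, is

$$S_n=\rho\mu+\Xi_\rho+h(l,x)\sum_{r\le\rho}\epsilon_r-\sum_{t\le n}\eta_t,$$

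where $\Xi$ is a martingale with increments bounded by $2$. We bound the last three terms in turn.

- The events $|\Xi_\rho|>\rho|\mu|/6$ have summable probabilities, by Azuma's inequality.
- The events $\sum_{r\ge1}|\epsilon_r|>\rho|\mu|/6$ have summable probabilities, because this series has finite mean.
- The last term is at most $2\sqrt{\Lambda\rho}$, which is below $\rho|\mu|/6$ for large $\rho$.

For large $\rho$ and outside these events, $S_n$ has the sign of $d^*$ and $|S_n|\ge\rho|\mu|/2$. Since $\eta_{n+1}\ge\eta_{\rho+1}$, (5) gives

$$|p_{\rho+1}-p^*|\le\delta^{-1}\exp(-\eta_{\rho+1}\,\rho|\mu|/2).$$

The exponent is of order $-\sqrt\rho$, so this bound is summable. This completes the induction.

By Theorem 1, the regret of round $\rho$ is at most $\mathbb E\,U(p^*)-\mathbb E\,U(p_\rho)$. This is the expectation of a sum of $W$ of the differences above, taken at the start of slot $1$. Its sum over $\rho$ is therefore finite. ∎

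## Appendix E: Proof of Theorem 5

A *plan* assigns a number in $[0,A_l]$ to each history $(Z_1,\dots,Z_l)$. The trader follows the plan until its inventory runs out. This reduces the planned sales by a total of $(\sum_la_l-W)^+$, so the revenue is at least

$$\tilde\Psi=\Psi-B\Big(\sum_la_l-W\Big)^+.$$

The function $\tilde\Psi$ is concave and equals $\Psi$ on feasible actions. It has the supergradient $s_l=\partial_l\Psi-B\,\mathbb I(\sum_ja_j>W)$, with $|s_l|\le2B$.

Each history runs projected gradient ascent on $[0,A_l]$, with step $A_l/(2B\sqrt t)$ at its $t$th sample. Suppose that the history has length $l$ and ends in state $x$. Whenever $H_x\le l$, it receives the value of $s_l$ under the current plan, on the path formed by that history followed by $Z'_{l+1},\dots,Z'_L$.

With these steps, the regret of projected gradient ascent after $n$ samples is at most $\frac32\sqrt n$ times the diameter times the gradient bound [20, Theorem 3.1]. Here this is $3A_lB\sqrt n$. Let $\bar s_l^\rho$ be the mean of $s_l$ given the history, under the plan of round $\rho$. The argument of Lemma 3 gives, for an optimal policy $a^*$,

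$$\sum_{\rho\le R}\mathbb E\big[\bar s_l^\rho\,(a_l^*-a_l^\rho)\big]\le3A_lB\sqrt{R/h(l,x)}.$$

Apply concavity of $\tilde\Psi$ on an independent market path, and condition the $l$th term on the first $l$ slots. This yields

$$\mathrm{Reg}(R)\le3B\sqrt R\sum_{l<L}A_l\,\mathbb E\,h(l,M_l)^{-1/2}.$$

By (7) with $\beta=2$, each expectation is at most $2\sqrt2$. Since $6\sqrt2<9$, the theorem follows. ∎

## Appendix F: Proof of Theorem 6

*A testing bound.* Consider markets indexed by sign vectors $b=(b_j)$, and disjoint events $E_j$ that each specify a value of $Z_{l_0}$. Assume the following.

1. The probability $\alpha_j$ of $E_j$ does not depend on $b$.
2. Given $E_j$, the expected change of the bid from slot $l_0$ to slot $L$ is $b_j\Delta_j$, with $\Delta_j>0$.
3. Given $E_j$ in any round $\rho\le R$, flipping $b_j$ changes the law of all observations so far by a Kullback–Leibler divergence of at most $1/2$.

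On $E_j$, each share sold at the wrong one of the two slots loses $\Delta_j$ in expectation. By Pinsker's inequality, the two laws in item 3 are within total variation distance $1/2$. Averaged over $b_j$, at least a quarter of the shares are therefore sold at the wrong slot in expectation. Averaging over all $b$ shows that some market has

$$\mathrm{Reg}(R)\ge\frac{RW}4\sum_j\alpha_j\Delta_j.\tag{14}$$

We also use that, for $\varepsilon\le1/4$, the divergence between Bernoulli laws with means $1/2+\varepsilon$ and $1/2-\varepsilon$ is at most $16\varepsilon^2$. Bids are specified below up to an additive constant.

*Part (a).* From $0$, the chain moves to $1$ with probability $1/2+b_1\varepsilon$, and to $-1$ otherwise. Both states are absorbing, and the bid in state $x$ is $Bx/2$. Take $\varepsilon=1/(8\sqrt R)$. The three conditions hold with $\alpha_1=1$ and $\Delta_1=\varepsilon B$, and (14) gives the claim.

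*Part (b).* Let $\mathcal M=\{-4L,\dots,4L\}$, let the bid in state $x$ be $Bx/(8L)$, and let $\varepsilon=\frac18\sqrt{m/R}$. For $0\le j<m$, the transitions are as follows.

- From $4j$, the chain moves to $4j+2$ with probability $1/(m-j)$, and to $4j+4$ otherwise.
- At $4j+2$, it stays with probability $1-1/m$. When it leaves, it goes to $4j+3$ with probability $1/2+b_j\varepsilon$, and to $4j+1$ otherwise.
- From a state congruent to $3$ modulo $4$, it moves up by four. From a state congruent to $1$, it moves down by four.

All other states, and any state whose move would leave $\mathcal M$, are absorbing. None of them is reached within a round.

The chain enters exactly one of the states $4j+2$, chosen uniformly, by slot $l_0$. For $E_j=\{M_{l_0}=4j+2\}$ we have

$$\alpha_j\ge\frac1m\Big(1-\frac1m\Big)^{m-1}\ge\frac1{em}.$$

Given $E_j$, the chain leaves within $\lceil m/2\rceil$ steps with probability at least $1-e^{-1/2}>1/3$. It then travels at least $m$ ticks by slot $L$. The direction is independent of the leaving time, so

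$$\Delta_j\ge2\varepsilon\cdot\frac m3\cdot\frac B{8L}\ge\frac{\varepsilon B}{36}.$$

An earlier round reveals at most one sample of the $j$th direction, and does so with probability at most $1/m$. On $E_j$, the current round has revealed none. The divergence in item 3 is thus at most $16\varepsilon^2R/m=1/4$. Now (14) gives $\mathrm{Reg}(R)\ge BW\sqrt{mR}/(1152e)$, and $1152e<3200$.

*Part (c).* Let the first bid be $B/2$. Given $M_l=x$, draw the next bid independently of the next state. It equals $B/2$ with probability $1/2$. Otherwise it equals $B$ with probability $1/2+b_x\varepsilon_x$, and $0$ with the remaining probability. Set

$$\varepsilon_x=\frac1{4\sqrt{RG\,h(L-1,x)+L}}.$$

Let $E_x$ be the event that, in slot $L-1$, the state is $x$ and the bid is $B/2$. Then $\alpha_x\ge\mathbb P(M_{L-1}=x)/2$ and $\Delta_x=\varepsilon_xB/2$.

Each visit to $x$ before slot $L$ contributes at most $8\varepsilon_x^2$ to the divergence. An earlier round has at most $G\,h(L-1,x)$ such visits in expectation, and the current round has at most $L$. So item 3 holds.

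For large $R$, we have $L\le RG\,h(L-1,x)$ whenever $h(L-1,x)>0$. Then (14) gives

$$\mathrm{Reg}(R)\ge\frac{BW}{64}\sqrt{\frac R{2G}}\ \mathbb E\,h(L-1,M_{L-1})^{-1/2}.$$

For these limits the expectation equals $\Gamma$, and $64\sqrt2<100$. ∎
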